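# A Short Proof of the Bias Bound for Data-Consistent Ensemble Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble filter that corrects only a few empirical directions of the forecast–observation mismatch incurs bias, both from the directions it discards and from estimating those it keeps. The main theorem of Spence, Butler, and Dawson bounds this bias for the Quantity-of-Interest Principal Component Analysis Ensemble Data-Consistent Filter (QPCA-EnDCF). We give a short, self-contained proof. The truncation error and the sample-mean error are orthogonal in every realization of the ensemble, so one Cauchy–Schwarz estimate and Pythagoras' theorem produce the stated coefficients. The empirical projector is controlled by reading off two blocks of a matrix, and no perturbation theorem is invoked. The resulting bound has explicit constants, no map-approximation term, and no rank factor in the projector term.

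## 1. Introduction

### 1.1. Bias under Spectral Truncation

A small ensemble resolves only a few directions of a large observation space. QPCA-EnDCF [1] responds by projecting the whitened forecast–observation residuals onto the $\kappa$ leading eigenvectors of their sample covariance. An empirical gain then carries the projected residuals to state space.

The gain, the projector, and the mean residual all come from the same $N$ members, so the correction is a product of three dependent random quantities. The main theorem of [1], Theorem D.1, bounds the bias of the resulting analysis mean. It identifies the discarded part of the population mean residual as the leading cost of truncation.

### 1.2. Earlier Arguments and Projector Perturbation

The only earlier proof known to us is the one in [1]. It expands the bias about the population projector into a base term and three remainders, which are estimated separately. It then invokes the Davis–Kahan theorem [2] for the projector and a continuity argument for the approximate observation map.

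Two points in that argument need further justification. First, separate estimates of the remainders do not by themselves give the stated coefficients. That would require
$$\|t_1+t_2+t_3\|^2\le 2\|t_1\|^2+\|t_2\|^2+C\|t_3\|^2,$$
which fails for $t_1=t_2\ne0$ and $t_3=0$. Second, the second moment of the gain is absorbed into a constant independent of $N$, although it is only assumed to be finite.

Projector bounds that use only a population gap are well established. Vu and Lei [3, Corollary 4.1] obtain one from a curvature lemma and the variational characterization of principal subspaces. Yu, Wang, and Samworth [4, Theorem 2] obtain one from eigenvalue perturbation inequalities. The inequality in our Lemma 3.1 is that of Vu and Lei. We derive it directly from the expansion in squared eigenvector overlaps used by Hoffman and Wielandt [5].

### 1.3. Main Contributions

We keep the remainder in one piece and split it along the *empirical* projector. This is the usual orthogonal decomposition of the error of a projection estimator. Because it holds realization by realization, the dependence between the projector and the sample mean plays no role. It replaces the three remainder estimates with one and yields exactly the coefficients stated in [1].

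If the gain moment is bounded in $N$, as the proof in [1] implicitly takes it to be, the entire argument consists of Lemma 3.1 and the two stages in Subsection 4.1. A separate short argument shows that finiteness at each $N$ suffices.

### 1.4. Outline

Section 2 fixes the setting. Section 3 proves the projector estimate, and Section 4 proves the bias bound. Section 5 concludes. Appendix A shows that the companion variance bound of [1], which is not used here, fails as stated.

## 2. Single-Window Filtering Framework

We first define the analysis mean and then list the hypotheses. The assimilation window, the endpoint truth $x^\dagger\in\mathbb R^n$, and the stacked observation $z\in\mathbb R^d$ are fixed. Expectations are over the ensemble. The approximation stage $s$ is also fixed, and we drop the subscripts $E$, $s$, and $\kappa$ that [1] attaches to residual statistics and projectors.

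### 2.1. Empirical Gain and Truncated Update

Member $j$ starts from $x_0^j$, which determines its endpoint forecast $x^j\in\mathbb R^n$ and its predicted observation $y^j=Q(x_0^j)\in\mathbb R^d$. Let $Q_s$ be an approximation of $Q$, possibly $Q$ itself, and let $R_L$ be the observation-error covariance. Bars denote ensemble means, and sample covariances use the Bessel correction.

**Definition 2.1 (Empirical gain).** Let $A_x$ and $A_y$ have columns $x^j-\bar x$ and $y^j-\bar y$. With $\dagger$ denoting the pseudoinverse of a matrix, set
$$
K:=A_xA_y^\top(A_yA_y^\top)^\dagger=A_xA_y^\dagger,\qquad G:=KR_L^{1/2},\qquad \gamma_N:=\|R_L\|_2\,\mathbb E\|K\|_2^2 .
$$

**Definition 2.2 (Residuals and projectors).** The whitened residuals are $e^j:=R_L^{-1/2}(Q_s(x_0^j)-z)$. They have population mean $\mu$, population covariance $\Sigma$, and sample covariance $\widehat\Sigma$. Let $(\lambda_i,v_i)$ and $(\hat\lambda_i,\hat v_i)$, $1\le i\le d$, be orthonormal eigensystems of $\Sigma$ and $\widehat\Sigma$, with eigenvalues in nonincreasing order and ties resolved by any measurable rule. For $1\le\kappa\le\min(d,N-1)$, set
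$$
\Pi:=\sum_{i\le\kappa}v_iv_i^\top,\qquad \widehat\Pi:=\sum_{i\le\kappa}\hat v_i\hat v_i^\top .
$$

The QPCA-EnDCF analysis mean is
$$
\bar x^\ast=\bar x-G\widehat\Pi\bar e. \tag{1}
$$
Its squared bias and the base bias of [1] are
$$
\mathrm{Bias}^2:=\|\mathbb E\bar x^\ast-x^\dagger\|^2,\qquad
\mathrm{Bias}_{\rm base}^2:=\|b\|^2,\qquad b:=\mathbb Ex^1-x^\dagger-\mathbb E[G]\mu .
$$

### 2.2. Moment and Gap Assumptions

**Assumption 1 (Sampling).** The $x_0^j$ are i.i.d. with law $P_{\mathcal X}$, and $R_L$ is positive definite. The vectors $x^1$ and $e^1$ have finite second moments, and $y^1$ has a finite fourth moment.

**Assumption 2 (Gain moment).** For each ensemble size under consideration, $\gamma_N<\infty$.

**Assumption 3 (Cutoff gap).** We have $\lambda_\kappa-\lambda_{\kappa+1}\ge\delta_\kappa>0$, where $\lambda_{d+1}:=0$.

These conditions hold under the hypotheses of [1, Definition D.4]. In the tangent-linear setting used there, $x^1$ inherits its second moment from $x_0^1$. The second moment of $e^1$ is implicit in the definition of $\Sigma$, and the fourth moment of $y^1$ is Assumption 1(iii) of [1]. We do not otherwise use linearity.

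## 3. Spectral Stability of the Empirical Projector

The bias estimate needs one deterministic fact, which bounds how much of the population subspace the empirical projector can miss.

**Lemma 3.1 (Missed part of the retained subspace).** *Under Assumption 3,*
$$
q:=\|(I-\widehat\Pi)\Pi\|_F^2\le\frac{2}{\delta_\kappa^2}\,\|\widehat\Sigma-\Sigma\|_F^2 .
$$

*Proof.* The numbers $w_{ij}:=(v_i^\top\hat v_j)^2$ have all row and column sums equal to one. The two off-diagonal blocks therefore have the same total:
$$
q=\sum_{i\le\kappa<j}w_{ij}=\kappa-\sum_{i,j\le\kappa}w_{ij}=\sum_{j\le\kappa<i}w_{ij}.
$$
On the first block, $|\lambda_i-\hat\lambda_j|\ge\alpha:=\max(\lambda_\kappa-\hat\lambda_\kappa,0)$. On the second, $|\lambda_i-\hat\lambda_j|\ge\beta:=\max(\hat\lambda_\kappa-\lambda_{\kappa+1},0)$. Since $v_i^\top(\Sigma-\widehat\Sigma)\hat v_j=(\lambda_i-\hat\lambda_j)v_i^\top\hat v_j$ and $\alpha+\beta\ge\delta_\kappa$,
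$$
\|\widehat\Sigma-\Sigma\|_F^2=\sum_{i,j}(\lambda_i-\hat\lambda_j)^2w_{ij}\ge(\alpha^2+\beta^2)\,q\ge\tfrac12\delta_\kappa^2\,q .\qquad\square
$$

## 4. Bias Bound for the Analysis Mean

We first prove the bound with explicit constants. We then remove the dependence of the projector constant on $N$.

### 4.1. Orthogonal Decomposition of the Correction Error

**Theorem 4.1 (Bias under spectral truncation).** *Let Assumptions 1–3 hold.*

*(i) The analysis mean satisfies*
$$
\mathrm{Bias}^2\le 2\,\mathrm{Bias}_{\rm base}^2+4\gamma_N\|(I-\Pi)\mu\|^2+\frac{2\gamma_N}{N}\operatorname{tr}\Sigma+\frac{8\gamma_N\|\Pi\mu\|^2}{\delta_\kappa^2}\,\mathbb E\|\widehat\Sigma-\Sigma\|_F^2 . \tag{2}
$$

*(ii) (Theorem D.1 of [1].) There are constants $C_{\rm m},C_{\rm p}>0$, independent of $N$, such that*
$$
\begin{aligned}
\mathrm{Bias}^2\le{}& 2\,\mathrm{Bias}_{\rm base}^2+4\gamma_N\|(I-\Pi)\mu\|^2+2C_{\rm m}\|Q_s-Q\|_{L^2(P_{\mathcal X})}^2\\
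&+\frac{2\gamma_N}{N}\operatorname{tr}\Sigma+2C_{\rm p}\frac{\kappa}{\delta_\kappa^2}\,\mathbb E\|\widehat\Sigma-\Sigma\|_F^2 .
\end{aligned} \tag{3}
$$
*Any $C_{\rm m}>0$ may be used.*

*Proof of (i).* Let $r:=\mu-\widehat\Pi\bar e$ and $\rho:=\bar e-\mu$.

*Stage 1: Removing the gain.* By (1), $\mathbb E\bar x^\ast-x^\dagger=b+\mathbb E[Gr]$. Hence, using Cauchy–Schwarz for the second inequality,
$$
\mathrm{Bias}^2\le2\|b\|^2+2\|\mathbb E[Gr]\|^2,\qquad \|\mathbb E[Gr]\|^2\le\gamma_N\,\mathbb E\|r\|^2. \tag{4}
$$

*Stage 2: Splitting along the empirical projector.* The two terms of $r=(I-\widehat\Pi)\mu-\widehat\Pi\rho$ are orthogonal. Writing $\mu=(I-\Pi)\mu+\Pi\mu$ in the first term gives
$$
\|r\|^2=\|(I-\widehat\Pi)\mu\|^2+\|\widehat\Pi\rho\|^2\le2\|(I-\Pi)\mu\|^2+2q\|\Pi\mu\|^2+\|\rho\|^2. \tag{5}
$$
Independence of the members gives $\mathbb E\|\rho\|^2=N^{-1}\operatorname{tr}\Sigma$. By Lemma 3.1,
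$$
\mathbb E\|r\|^2\le\underbrace{2\|(I-\Pi)\mu\|^2+\frac{\operatorname{tr}\Sigma}{N}}_{=:a_N}+\underbrace{\frac{4\|\Pi\mu\|^2}{\delta_\kappa^2}\,\mathbb E\|\widehat\Sigma-\Sigma\|_F^2}_{=:p_N}. \tag{6}
$$
Substituting (6) into (4) proves (2). $\square$

If $\gamma_N\le\gamma_\ast$ for all $N$, part (ii) follows at once, with any $C_{\rm m}>0$ and
$$
C_{\rm p}:=\frac{1+4\gamma_\ast\|\Pi\mu\|^2}{\kappa}. \tag{7}
$$
The map-approximation term is unnecessary because $\mu$, $\Sigma$, and $b$ are already defined through $Q_s$. So far, $K$ could have been any square-integrable random matrix, so the argument also covers stabilized and localized gains.

### 4.2. Gains without a Uniform Moment Bound

This subsection proves (ii) when each $\gamma_N$ is only known to be finite. As is customary for least squares with a random design (see, for example, [6]), we treat separately the rare event that the sample covariance is poorly conditioned. A standard moment computation bounds its probability.

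**Lemma 4.1 (Mean-square covariance error).** *Let $\widehat C$ be the sample covariance of $k\ge2$ i.i.d. vectors with covariance $C$. Let $\xi^1,\dots,\xi^k$ be these vectors minus their expectation. If $m_4:=\mathbb E\|\xi^1\|^4<\infty$, then $\mathbb E\|\widehat C-C\|_F^2\le m_4/(k-1)$.*

*Proof.* We have
$$
\widehat C-C=\frac1k\sum_j\bigl(\xi^j\xi^{j\top}-C\bigr)-\frac1{k(k-1)}\sum_{i<j}\bigl(\xi^i\xi^{j\top}+\xi^j\xi^{i\top}\bigr).
$$
By independence and centering, distinct summands are orthogonal for $\mathbb E\langle\cdot,\cdot\rangle_F$. Since $(\operatorname{tr}C)^2\le m_4$,
$$
\mathbb E\|\widehat C-C\|_F^2=\frac{m_4-\operatorname{tr}(C^2)}{k}+\frac{(\operatorname{tr}C)^2+\operatorname{tr}(C^2)}{k(k-1)}\le\frac{m_4}{k-1}.\qquad\square
$$

*Proof of Theorem 4.1(ii).* By the first inequality in (4), it suffices to find $\gamma_\ast$, independent of $N$, with
$$
\|\mathbb E[Gr]\|^2\le\gamma_Na_N+\gamma_\ast p_N, \tag{8}
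$$
and then to define $C_{\rm p}$ by (7). Let $C:=\operatorname{Cov}(y^1)$. If $C=0$, then $G=0$ and (8) is trivial. Otherwise, let $\sigma$ be the smallest positive eigenvalue of $C$.

For $N\ge4$, divide the ensemble into halves of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$, so that $N_i-1\ge(N-1)/4$. Let $B_i$ be the event that the sample covariance of the $y^j$ in half $i$ differs from $C$ by more than $\sigma/2$ in Frobenius norm. Lemma 4.1 and Markov's inequality give $\mathbb P(B_i)=\mathcal O(N^{-1})$. Put $B:=B_1\cap B_2$.

*The gain off $B$.* The columns of $A_y$ lie in the range of $C$ almost surely. A sum of squared deviations can only decrease when it is restricted to one half and recentered at the mean of that half. Thus, off $B$, every unit vector $u$ in the range of $C$ satisfies $\|A_y^\top u\|^2\ge(N-1)\sigma/8$. It follows that $\|A_y^\dagger\|_2^2\le8/((N-1)\sigma)$ off $B$. Since $\mathbb E\|A_x\|_F^2=(N-1)\operatorname{tr}\operatorname{Cov}(x^1)$,
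$$
\mathbb E\bigl[\|G\|_2^2\,\mathbf 1_{B^c}\bigr]\le M:=8\sigma^{-1}\|R_L\|_2\operatorname{tr}\operatorname{Cov}(x^1).
$$

*The remainder on $B$.* Write $\rho=\rho_1+\rho_2$, where $\rho_i$ is the sum of $(e^j-\mu)/N$ over half $i$. Then $\mathbb E\|\rho_i\|^2\le N^{-1}\operatorname{tr}\Sigma$. The equality in (5) gives $\|r\|^2\le\|\mu\|^2+\|\rho\|^2$, and the halves are independent, so
$$
\mathbb E\bigl[\|r\|^2\mathbf 1_B\bigr]\le\|\mu\|^2\,\mathbb P(B_1)\mathbb P(B_2)+2\,\mathbb E\|\rho_1\|^2\,\mathbb P(B_2)+2\,\mathbb E\|\rho_2\|^2\,\mathbb P(B_1)=\mathcal O(N^{-2}).
$$
Because $a_N\ge\delta_\kappa/N$, there is $N_0\ge4$ such that this is at most $a_N/4$ for all $N\ge N_0$.

*Combining the estimates.* For $N\ge N_0$, apply Cauchy–Schwarz separately on $B^c$ and $B$, and use (6):
$$
\|\mathbb E[Gr]\|^2\le2M(a_N+p_N)+\tfrac12\gamma_Na_N. \tag{9}
$$
Let $\gamma_\ast$ be the maximum of $4M$ and the finitely many $\gamma_N$ under consideration with $N<N_0$. If $\gamma_N\le\gamma_\ast$, then (8) follows from (4) and (6). If $\gamma_N>\gamma_\ast$, then $N\ge N_0$ and $2M\le\gamma_N/2$, so (8) follows from (9). $\square$

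Lemma 4.1 also gives the rate of the projector contribution. When $e^1$ has a finite fourth moment, the last term of (3) is $\mathcal O(N^{-1})$.

## 5. Conclusions

The bias bound for QPCA-EnDCF rests on the orthogonality of two vectors: the part of the mean residual that the empirical projector discards and the part of the sampling error that it retains. Together with a direct comparison of the two eigenbases, this proves the theorem of [1] with its stated coefficients. As in [1], the result concerns one window with independent members. The dependence created by repeated cycling requires a separate analysis.

## Appendix A. The Companion Variance Bound

Theorem D.2 of [1] asserts that $\mathbb E\|\bar x^\ast-\mathbb E\bar x^\ast\|^2$ is at most
$$
\frac2N\operatorname{tr}\operatorname{Cov}(x^1)+\frac{2\gamma_N}{N}\operatorname{tr}\Sigma+2\|R_L\|_2\,\mathbb E\bigl[\|K\|_2^2\,\|(\widehat\Pi-\Pi)\rho\|^2\bigr]. \tag{A.1}
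$$
This expression does not depend on the observation $z$, whereas the variance can be unbounded in $z$.

Take $n=d=2$, $\kappa=1$, $N\ge3$, and $R_L=I$. Let the dynamics, $Q$, and $Q_s$ be the identity, and let $P_{\mathcal X}=\mathcal N(0,\operatorname{diag}(2,1))$. Then $K=I$ almost surely, all hypotheses hold, and (A.1) is finite. For $z=tv_1$, equation (1) becomes
$$
\bar x^\ast=(I-\widehat\Pi)\bar x+t\,\widehat\Pi v_1 .
$$
Neither $\bar x$ nor $\widehat\Pi$ depends on $t$. The vector $\widehat\Pi v_1$ is not almost surely constant, because $\widehat\Sigma$ has a positive density on the positive definite matrices. The variance therefore grows like $t^2$ and exceeds (A.1) for large $t$. A valid bound must also account for the fluctuation of $G\widehat\Pi\mu$.
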